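# A Pathwise Proof of the Explicit Value of Dynkin's Stopping Game

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yasuda expressed the value of Dynkin's stopping game for a Markov chain by a potential operator. He assumed that the two One-step Look Ahead regions are closed, that one of them is eventually reached, and that the rewards satisfy order, integrability and limit conditions. We give a short proof under the same assumptions. A pathwise inequality reduces the game to a comparison of two stopping times for a single reward, and the optimality equation follows as a corollary. We also show that the stated extensions to the $k$-step rule ($k\ge2$) and the infinity-step rule are false, and we give the necessary and sufficient additional condition.

**Keywords**—Dynkin's game, One-step Look Ahead rule, Monotone case, Potential operator.

## 1. INTRODUCTION AND SUMMARY

Consider a Markov chain $\{(X_n,\mathcal F_n);n\ge0\}$ with transition matrix $P$ on a countable set $S$, and three real functions $\varphi<\chi<\psi$ on $S$. In Dynkin's stopping game [1,2], Player I selects a stopping time $\tau$, Player II selects a stopping time $\sigma$, and II pays I the amount

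$$R(\tau,\sigma)=\varphi(X_\tau)\mathbf 1_{\{\tau<\sigma\}}+\psi(X_\sigma)\mathbf 1_{\{\sigma<\tau\}}+\chi(X_\tau)\mathbf 1_{\{\tau=\sigma\}}.\tag{1.1}$$

Write $Pf(x)=\sum_yP(x,y)f(y)$ and

$$B_1=\{P\varphi\le\varphi\},\qquad B_2=\{P\psi\ge\psi\},\qquad C=S\setminus(B_1\cup B_2).\tag{1.2}$$

The One-step Look Ahead (OLA) rule is the pair $(\nu_1,\nu_2)$, where $\nu_i=\inf\{n\ge0;X_n\in B_i\}$ and $\inf\emptyset=\infty$.

Suppose that both sets are closed, that one of them is reached almost surely, and that the rewards satisfy an integrability condition and a limit condition (Assumptions 2.1 and 2.2 below). The main theorem of Yasuda [3, Theorems 2.2 and 2.3] states that the OLA rule is then optimal and that the game value is

$$v(x)=\begin{cases}\varphi(x),&x\in B_1,\\ \mathbb N_C[P_{B_1}\varphi+P_{B_2}\psi](x),&x\in C,\\ \psi(x),&x\in B_2.\end{cases}\tag{1.3}$$

Here $P_Af=P(\mathbf 1_Af)$ and $\mathbb N_C=\sum_{n\ge0}(P_C)^n$.

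The proof in [3], the only one known to us, studies the function $w(x)=E^x[R(\nu_1,\nu_2)]$. It computes $w-Pw$, solves two one-player problems, identifies the sets (1.2) with the regions of the optimality equation, and applies optional sampling to $w(X_n)$. The usual verification argument for stopping games has the same core: one first establishes inequalities for $w$ and $Pw$, and then runs a martingale argument for $w(X_n)$. See Le [4, Theorem 2.5] for a recent version with discounting and finitely many states.

These steps can be avoided. Since the sets are closed and disjoint, the chain never visits both. Hence the surcharge $G=(\psi-\varphi)(X_{\nu_2})\mathbf 1_{\{\nu_2<\infty\}}$, which does not depend on $\tau$, satisfies

$$R(\tau,\nu_2)\le\varphi(X_{\tau\wedge\nu_2})+G,\qquad\text{with equality for }\tau=\nu_1.\tag{1.4}$$

It remains to maximize $E^x[\varphi(X_\rho)]$ over $\rho\le\nu_2$. The drift of $\varphi(X_n)$ is positive before $\nu_1\wedge\nu_2$ and nonpositive from then until $\nu_2$, so $\nu_1\wedge\nu_2$ is best.

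This last comparison is the monotone case argument of Chow, Robbins and Siegmund [5], in a form close to that of Christensen and Irle [6]. The comparison with $\rho=0$ also appears in [4, Lemma 3.6]. Reading $\psi-\varphi$ as a penalty is familiar from Kifer [7], and Martyr and Moriarty [8, Lemma 3.2] rewrite the best reply to a hitting time as a one-player problem. Myopic equilibria of monotone nonzero-sum games were studied by Mamer [9]. Our contribution is the use of (1.4) to prove Yasuda's theorem.

Section 2 contains the complete proof. Apart from the Markov property and the convergence theorems for integrals, it uses only Lévy's theorem: if $L$ is integrable and $\sigma(\bigcup_n\mathcal F_n)$-measurable, then $E[L\mid\mathcal F_n]\to L$ a.s. Section 3 treats the $k$-Step Look Ahead ($k$-SLA) rule. We give a counterexample to [3, Theorem 4.1] for every $k\ge2$ and to [3, Theorem 4.2], and then prove a corrected statement.

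## 2. THE GAME VALUE UNDER THE OLA RULE

As in [3], stopping times may be infinite, and a pair is *admissible* if $\tau\wedge\sigma<\infty$ a.s. Put

$$\overline v(x)=\inf_\sigma\sup_\tau E^x[R(\tau,\sigma)],\qquad \underline v(x)=\sup_\tau\inf_\sigma E^x[R(\tau,\sigma)],\tag{2.1}$$

where the inner extremum is over admissible replies. The game has value $v$ if $\overline v=\underline v=v$. Every expectation used below exists, so it does not matter how (2.1) treats pairs with an undefined expectation.

The admissible replies depend on the opponent's choice (compare Ohtsubo [10]), so even $\underline v\le\overline v$ needs proof. For this reason we shall also exhibit finite $\varepsilon$-optimal strategies.

The following hypotheses are those of [3]. We write $a^\pm=\max(\pm a,0)$ and $\nu=\nu_1\wedge\nu_2$.

**ASSUMPTION 2.1.**

1. *The variable $Z=\sup_n\varphi^+(X_n)+\sup_n\psi^-(X_n)$ satisfies $z(x):=E^x[Z]<\infty$ for all $x\in S$.*
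2. *$\varphi<\chi<\psi$ on $S$.*

**ASSUMPTION 2.2.**

1. *Each $B_i$ is closed: $P(x,B_i)=1$ for $x\in B_i$.*
2. *$\nu<\infty$ a.s. from every initial state.*
3. *The rewards satisfy*

$$\liminf_nE^x[\psi(X_n)]\le\varphi(x)\ \text{ on }B_1,\qquad \limsup_nE^x[\varphi(X_n)]\ge\psi(x)\ \text{ on }B_2.\tag{2.2}$$

Replacing $(\varphi,\chi,\psi)$ by $(-\psi,-\chi,-\varphi)$ exchanges the players and preserves the assumptions. We refer to this as *symmetry*. Note also that $\varphi\le z$ and, by the Markov property,

$$z(X_T)\le E^x[Z\mid\mathcal F_T]\qquad\text{for every finite stopping time }T.\tag{2.3}$$

**LEMMA 2.1.** *Under Assumptions 2.1 and 2.2, the following hold.*

1. *$B_1\cap B_2=\emptyset$, and a.s. exactly one of $\nu_1,\nu_2$ is finite.*
2. *If $y\in B_1$, then $|\varphi(y)|\le z(y)$ and $\inf_n(\psi-\varphi)(X_n)=0$, $P^y$-a.s.*

**PROOF.** (1) For $y\in B_2$, closedness makes $E^y[\psi(X_n)]$ nondecreasing. If also $y\in B_1$, then (2.2) gives $\psi(y)\le\varphi(y)$, which is impossible. The second claim follows from Assumption 2.2(1),(2).

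(2) Let $L=\liminf_n\psi(X_n)$. Since $\psi(X_n)\ge-Z$, Fatou's lemma and (2.2) give

$$-z(y)\le E^y[L]\le\varphi(y)\le z(y),\qquad y\in B_1.$$

In particular, $L$ is $P^y$-integrable. The chain stays in $B_1$ and $L$ is shift invariant, so

$$\varphi(X_n)\ge E^{X_n}[L]=E^y[L\mid\mathcal F_n]\longrightarrow L$$

by Lévy's theorem. Hence $\liminf_n(\psi-\varphi)(X_n)\le L-L=0$. ∎

In this section the next lemma is needed only for $f=\varphi$, which satisfies its hypothesis by (1.2) and Lemma 2.1(2).

**LEMMA 2.2.** *Under Assumptions 2.1 and 2.2, let $f$ be a real function such that*

$$f\le z\ \text{ on }S,\qquad Pf\ge f\ \text{ on }C,\qquad Pf\le f\ \text{ and }\ f\ge-z\ \text{ on }B_1.\tag{2.4}$$

*Then $E^x[f(X_\rho)]\le E^x[f(X_\nu)]$ for every finite stopping time $\rho\le\nu_2$.*

**PROOF.** By (2.3), both expectations exist in $[-\infty,\infty)$. We may assume that the left one is finite, so that $Y=f^+(X_\nu)+f^-(X_\rho)$ is integrable. Put $D_n=f(X_{\nu\wedge n})-f(X_{\rho\wedge n})$. Then $D_0=0$ and

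$$D_{n+1}-D_n=\big(\mathbf 1_{\{\rho\le n<\nu\}}-\mathbf 1_{\{\nu\le n<\rho\}}\big)\big(f(X_{n+1})-f(X_n)\big).$$

On the first event $X_n\in C$. On the second, $X_n\in B_1$, because $\rho\le\nu_2$. Off these two events, $D_n$ equals $0$ or $f(X_\nu)-f(X_\rho)$. Thus (2.4) gives, in every case,

$$D_n\le Y+z(X_n)\qquad\text{and}\qquad E^x[D_{n+1}\mid\mathcal F_n]\ge D_n.$$

Together with (2.3), this yields

$$0\le E^x[D_n]\le E^x[f(X_\nu)-f(X_\rho);\ \nu\vee\rho\le n]+E^x[Y+Z;\ \nu\vee\rho>n].$$

Let $n\to\infty$. The last term tends to $0$. The preceding one tends to $E^x[f(X_\nu)-f(X_\rho)]$, since the integrand has an integrable positive part. ∎

**THEOREM 2.3** (Yasuda). *Under Assumptions 2.1 and 2.2, the game has the finite value $v(x)=E^x[R(\nu_1,\nu_2)]$, which is given by (1.3). The OLA rule is optimal: for all admissible replies $\tau$ and $\sigma$,*

$$E^x[R(\tau,\nu_2)]\le v(x)\le E^x[R(\nu_1,\sigma)],\qquad x\in S.\tag{2.5}$$

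**PROOF.** Lemma 2.2 with $\rho=0$, and symmetry, give

$$\varphi(x)\le E^x[\varphi(X_\nu)]\le E^x[\psi(X_\nu)]\le\psi(x).\tag{2.6}$$

So $\varphi(X_\nu)$ and $\psi(X_\nu)$ are integrable. By Lemma 2.1(1), $\nu=\nu_2$ whenever $\nu_2<\infty$, and

$$R(\nu_1,\nu_2)=\varphi(X_\nu)+G,\qquad G=(\psi-\varphi)(X_{\nu_2})\mathbf 1_{\{\nu_2<\infty\}}\ge0.$$

Thus $G$ is integrable and $w(x)=E^x[R(\nu_1,\nu_2)]$ is finite.

For $\varepsilon\ge0$, let $\sigma_\varepsilon$ be the first hitting time of $B_2\cup\{\psi-\varphi\le\varepsilon\}$. Then $\sigma_0=\nu_2$. For $\varepsilon>0$, the time $\sigma_\varepsilon$ is a.s. finite, by Lemma 2.1 and the Markov property at $\nu_1$.

Let $\tau$ be an admissible reply to $\sigma_\varepsilon$, and put $\rho=\tau\wedge\sigma_\varepsilon\le\nu_2$. Then

$$R(\tau,\sigma_\varepsilon)\le\varphi(X_\rho)+G+\varepsilon.\tag{2.7}$$

Indeed, if $\tau<\sigma_\varepsilon$, the payoff is $\varphi(X_\rho)$. Otherwise it is at most $\psi(X_\rho)$, and $(\psi-\varphi)(X_\rho)$ either equals $G$ or is at most $\varepsilon$. Taking expectations and using Lemma 2.2, we obtain

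$$E^x[R(\tau,\sigma_\varepsilon)]\le w(x)+\varepsilon.\tag{2.8}$$

By symmetry, the first hitting time $\tau_\varepsilon$ of $B_1\cup\{\psi-\varphi\le\varepsilon\}$ satisfies $E^x[R(\tau_\varepsilon,\sigma)]\ge w(x)-\varepsilon$ for every admissible reply $\sigma$. For $\varepsilon>0$, both $\tau_\varepsilon$ and $\sigma_\varepsilon$ are finite, hence admissible against every strategy. Therefore $\overline v(x)$ and $\underline v(x)$ both lie within $\varepsilon$ of $w(x)$, and the value is $w$. The case $\varepsilon=0$ is (2.5).

Finally, $w=v_1+v_2$, where

$$v_1(x)=E^x[\varphi(X_{\nu_1});\nu_1<\infty],\qquad v_2(x)=E^x[\psi(X_{\nu_2});\nu_2<\infty].\tag{2.9}$$

Here $v_1=\varphi$ on $B_1$ and $v_1=0$ on $B_2$. For $x\in C$, we have the absolutely convergent series

$$v_1(x)=\sum_{n\ge0}E^x[\varphi(X_{n+1});\nu_1=n+1]=\sum_{n\ge0}(P_C)^nP_{B_1}\varphi(x)=\mathbb N_C[P_{B_1}\varphi](x).$$

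The same computation for $v_2$ gives (1.3). ∎

The decomposition $v=v_1+v_2$ is [3, Corollary 2.4]. The two remaining assertions of [3, Theorem 2.2] now follow.

**COROLLARY 2.4.** *Under the same assumptions,*

$$\inf_{\sigma<\infty}E^x[\psi(X_\sigma)]\le v(x)\le\sup_{\tau<\infty}E^x[\varphi(X_\tau)],\tag{2.10}$$

*and $v$ satisfies the optimality equation*

$$v(x)=\mathrm{VAL}\begin{pmatrix}\chi(x)&\varphi(x)\\ \psi(x)&Pv(x)\end{pmatrix},\qquad x\in S,\tag{2.11}$$

*where* VAL *is the value of the matrix game in which the row player maximizes.*

**PROOF.** Take $\tau=\infty$ in (2.8) and let $\varepsilon\downarrow0$. This gives the first inequality of (2.10), and symmetry gives the second.

On $B_1$ we have $Pv=P\varphi\le\varphi<\chi$, so the entry $\varphi$ is a saddle point of the matrix. Symmetrically, the entry $\psi$ is one on $B_2$. On $C$, the Markov property gives $Pv=v$, and (2.6) gives $\varphi\le v\le\psi$, so the entry $Pv$ is one. In each case the entry equals $v$. ∎

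## 3. THE $k$-SLA AND INFINITY-SLA RULES

Following [3], set $d_0=e_0=0$ and

$$d_k=P(\varphi+d_{k-1}^+)-\varphi,\qquad e_k=P(\psi-e_{k-1}^-)-\psi,\qquad k\ge1.\tag{3.1}$$

These are well defined under Assumption 2.1, since $Pz\le z$ gives inductively $\varphi+d_k^+\le z$ and $\psi-e_k^-\ge-z$. Also by induction, $d_k$ increases and $e_k$ decreases in $k\ge1$. Denote the limits by $d_\infty$ and $e_\infty$. For $1\le k\le\infty$, put

$$B_1^k=\{d_k\le0\}\subset B_1,\qquad B_2^k=\{e_k\ge0\}\subset B_2,\qquad C^k=S\setminus(B_1^k\cup B_2^k).\tag{3.2}$$

The $k$-SLA rule is the pair $(\nu_1^k,\nu_2^k)$ of first hitting times of $B_1^k$ and $B_2^k$.

**ASSUMPTION 3.1.** *Assumption 2.2 holds with $B_1^k,B_2^k$ in place of $B_1,B_2$.*

Theorems 4.1 and 4.2 of [3] assert that, under Assumptions 2.1 and 3.1, this rule is optimal and (1.3) holds with the sets (3.2). For $k=1$ this is Theorem 2.3. For every $2\le k\le\infty$ it is false.

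**EXAMPLE 3.1.** Let $S=\{0,1,2,\dots\}$ and $P(x,x+1)=1$. Take $\chi=(\varphi+\psi)/2$ with the following bounded rewards.

| | $x=0$ | $x=1$ | $x\ge2$ |
|---|---|---|---|
| $\varphi(x)$ | $1$ | $-1$ | $2-1/x$ |
| $\psi(x)$ | $2$ | $0$ | $2$ |

The motion is deterministic, so, with $j$ ranging over the integers $1\le j\le k$,

$$d_k(x)=\sup_j\varphi(x+j)-\varphi(x),\qquad e_k(x)=\inf_j\psi(x+j)-\psi(x).$$

For $2\le k\le\infty$, this gives $B_1^k=\emptyset$, $B_2^k=\{1,2,\dots\}$ and $C^k=\{0\}$. The set $B_2^k$ is closed and is reached by time $1$. Moreover, $\lim_nE^x[\varphi(X_n)]=2\ge\psi(x)$. Thus Assumptions 2.1 and 3.1 hold.

The asserted value at $0$ is $\psi(1)=0$. But Player I secures at least $\varphi(0)=1$ by stopping at once.

One empty region is allowed in [3]. To make both nonempty, adjoin a disjoint copy of the chain with rewards $(-\psi,-\chi,-\varphi)$.

What fails is the bound $\varphi\le w\le\psi$, which for the OLA rule comes from (2.6). It is the usual obstacle condition of verification theorems such as [4, Theorem 2.5], and it is the only thing missing.

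**THEOREM 3.2.** *Let $1\le k\le\infty$, and suppose that Assumptions 2.1 and 3.1 hold. Then $B_1^k$ and $B_2^k$ are disjoint, and $w_k(x)=E^x[R(\nu_1^k,\nu_2^k)]$ is finite and equals the right side of (1.3) formed with the sets (3.2). The game has value $w_k$ on $S$ if and only if*

$$\varphi\le w_k\le\psi\qquad\text{on }C^k.\tag{3.3}$$

*In that case the $k$-SLA rule is optimal in the sense of (2.5).*

**PROOF.** The proofs of Lemmas 2.1 and 2.2, and of their symmetric versions, use (1.2) only through $P\varphi\le\varphi$ on $B_1$ and $P\psi\ge\psi$ on $B_2$. They therefore apply to the sets (3.2), and we drop the index $k$.

By Lemma 2.1 and symmetry, the sets are disjoint and $|R(\nu_1,\nu_2)|\le z(X_\nu)$. Hence $|w|\le z$ by (2.3), and the computation following (2.9) gives the formula for $w$.

Stopping at time $0$ shows that $\underline v\ge\varphi$ and $\overline v\le\psi$. So (3.3) is necessary.

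Conversely, assume (3.3). Then $\varphi\le w\le\psi$ on all of $S$. We have $Pw=w$ on $C$ and $Pw=P\varphi\le w$ on $B_1$, so Lemma 2.2 applies to $f=w$. Define $\sigma_\varepsilon$ as before. Since $\psi\le w+\varepsilon$ on $B_2\cup\{\psi-\varphi\le\varepsilon\}$, every admissible reply $\tau$ satisfies

$$E^x[R(\tau,\sigma_\varepsilon)]\le E^x[w(X_{\tau\wedge\sigma_\varepsilon})]+\varepsilon\le E^x[w(X_\nu)]+\varepsilon=w(x)+\varepsilon.$$

This is (2.8). The value and the optimality of the rule follow from it exactly as in Theorem 2.3. ∎

## REFERENCES

1. E.B. Dynkin, Game variant of a problem on optimal stopping, *Soviet Math. Dokl.* **10**, 270–274 (1969).
2. J. Neveu, *Martingales à Temps Discret*, Masson, Paris, (1972).
3. M. Yasuda, Explicit optimal value for Dynkin's stopping game, *Mathl. Comput. Modelling* **22** (10–12), 313–324 (1995).
4. N.-T. Le, A forward algorithm for a class of Markov zero-sum stopping games, arXiv:2602.01944 (2026).
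5. Y.S. Chow, H. Robbins and D. Siegmund, *Great Expectations: The Theory of Optimal Stopping*, Houghton Mifflin, Boston, (1971).
6. S. Christensen and A. Irle, The monotone case approach for the solution of certain multidimensional optimal stopping problems, arXiv:1705.01763 (2017).
7. Y. Kifer, Game options, *Finance Stoch.* **4**, 443–463 (2000).
8. R. Martyr and J. Moriarty, Nonzero-sum games of optimal stopping and generalised Nash equilibrium, arXiv:1709.01905 (2017).
9. J.W. Mamer, Monotone stopping games, *J. Appl. Prob.* **24**, 386–401 (1987).
10. Y. Ohtsubo, Neveu's martingale conditions and closedness in Dynkin stopping problem with a finite constraint, *Stoch. Proc. Appl.* **22**, 333–342 (1986).
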